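# The exact threshold for inferring gene order phylogenies from logarithmically many genes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inversions scramble a genome slowly, so gene orders keep evidence of ancient speciations. Adkins, Fakcharoenphol and Rao showed that $N=O(\log n)$ genes determine a phylogeny on $n$ taxa when each edge carries at most $\tau N$ random inversions, for a small constant $\tau$. They asked for the best $\tau$.

We determine it. The answer is a constant $\tau^*$ given by an explicit recursion, numerically about $0.401$. Below $\tau^*$, logarithmically many genes suffice, and parsimony recovers nearly all adjacencies of every ancestor outside a bounded neighborhood of the root. Above $\tau^*$, every method needs $n^c$ genes, with $c>0$ an absolute constant. The threshold is strictly larger than $(\log 2)/2$, beyond which an ancestral adjacency is unlikely to survive in any distant descendant.

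**Keywords:** phylogeny, gene order, parsimony, phase transition

## 1 Introduction

How fast can genomes rearrange before their history is lost? For two-state sequence data, the required sequence length passes from logarithmic to polynomial at a known edge length [9, 15]. Adkins, Fakcharoenphol and Rao [1] obtained a logarithmic regime for gene orders and left its extent open.

This paper locates the transition in their model and proves both of its sides. The result concerns the amount of data. Our algorithm takes time $n^{O(\log\log n)}$ when $N=O(\log n)$.

### 1.1 Background

A *genome* is a signed circular order of $N$ genes, up to rotation and reading direction. Each gene has two *extremities*, and two extremities that touch form an *adjacency*. A genome is thus a perfect matching on $2N$ points.

A *random inversion* picks two distinct adjacencies uniformly and reverses an arc between them. This Markov chain on the $2^{N-1}(N-1)!$ genomes is symmetric and irreducible. It commutes with renaming and flipping genes.

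The model tree $T$ is rooted and binary, with $n$ labelled leaves. An edge $e$ of length $D(e)$ carries $k_e=\lfloor D(e)N\rfloor$ independent random inversions. Write $G_v$ for the genome at $v$. We observe the leaves and want the unrooted topology. By symmetry, we take the root genome to be uniform.

The union of two perfect matchings consists of alternating cycles, a common pair counting as one cycle. The *double-cut-and-join distance* [19] is the metric
$$d(M,M')=N-\#\{\text{cycles of }M\cup M'\}.$$
Re-pairing the ends of two pairs changes it by at most one. If the pairs lie on different cycles, those cycles merge.

A *labelling* $H$ assigns a perfect matching to each vertex, with the observed genomes at the leaves. It is *most parsimonious* if it minimizes $\mathrm{sc}(H)=\sum_{vw}d(H_v,H_w)$.

### 1.2 Our Approach

Any three of the four adjacencies involved in an inversion determine the fourth. A history therefore resembles a sparse linear system whose unknowns are the ancestral adjacencies. The observer is not told the system. We show that its nullity nevertheless governs the number of histories consistent with the data, and $\tau^*$ is where the nullity becomes linear in $N$.

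Below $\tau^*$, a count of competing histories excludes large errors of parsimony. An expansion argument stops small errors from accumulating with depth.

Above $\tau^*$, the nullity shows that a bounded number of levels destroys most of the information about the root. A sharp entropy inequality for inversions then removes all but $O(\log N)$ of the rest.

### 1.3 Related work

Building a tree by learning ancestors goes back to Mossel [15], Daskalakis, Mossel and Roch [9], and Mihaescu, Hill and Rao [13]. The closest work is [1], which applies recursive majority to adjacencies. For independent characters without homoplasy, Mossel and Steel [16] found the threshold at survival probability $1/2$ per edge. Treating adjacencies as such characters would predict $(\log2)/2\approx0.347$.

Berestycki and Durrett [5] coupled rearrangements to a random graph and showed that parsimony between two genomes breaks down at length $1/2$; see also [12]. We use their coupling. Breakpoint graphs are used to infer ancestors in [3], and Ma et al. [11] reconstruct histories without breakpoint reuse.

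Several tools are borrowed. Lemma 2 adapts the method of Bordenave, Lelarge and Salez [6, 7]. Lemma 4 uses the tree–cotree decomposition of maps, and Lemma 7 is modelled on the decoding of expander codes [18]. The appendix combines sequential conditioning, used for random transpositions in [10], with the pinning argument of [14]. Entropy inequalities restricted to bounded densities appear in [4], and sharp long-time entropy decay for transpositions appears in [8].

## 2 Framework and Gene Order Data

We first state the results. We then introduce the linear system and reduce the main theorem to two statements about ancestors.

### 2.1 The framework

**Definition 1.** A *profile* for $g\in(0,1/2)$ is a sequence of pairs $0\le c_k\le u_k\le1$, $k\ge1$, such that, with $u_0=1$,
$$u_k=u_{k-1}(2-u_{k-1})e^{-2g(1-c_k)},\qquad c_k=u_k^2+\frac{1-u_k}{2-u_k}\,c_{k+1}.\tag{1}$$
Its *value* is $\sum_{k\ge1}2^{-k}\phi_k$, where $\phi_k=2g(1-c_k^2)-(1-u_k^2)$. Let $\tau^*$ be the infimum of those $g$ that have a profile of positive value.

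**Theorem 1.** *We have $0.35\le\tau^*\le0.465$, and the following hold.*

*(a) For $0<f\le g<\tau^*$ there are a constant $C$ and an algorithm with running time $n^{O(1)}N^{O(N)}$ that recovers the topology with probability at least $1-1/n$, whenever $N\ge C\log n$ and all edge lengths lie in $[f,g]$.*

*(b) There is an absolute constant $c>0$ such that, if $\tau^*<g<1/2$ and $N\le n^c$, every estimator has success probability $o(1)$ as $n\to\infty$ on some tree whose edges all have length $g$.*

*Remark 1.* Solving (1) numerically gives $\tau^*\approx0.401$, with critical profile $u\approx(0.84,0.68,0.54,0.43,\dots)$. These digits are not certified, and no proof uses them.

A set of leaves induces an unrooted tree, whose edges are paths of $T$. Fix $g_1<\tau^*$. An *admissible tree* is an induced tree with one marked edge, in which every other edge has length at most $g_1$. The *depth* of a vertex is the number of edges between it and the marked edge.

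**Theorem 2.** *Let all edges of $T$ have length at least $f>0$, and let $\epsilon,\rho\in(0,1)$. There are $h_1,h_2\ge1$ and $C$ such that, for $N\ge C\log n$, the following hold for all admissible trees simultaneously with probability at least $1-1/(2n)$.*

*(a) Every most parsimonious labelling has $d(H_v,G_v)\le\epsilon N$ at all depths at least $h_1$.*

*(b) An estimate $\hat G$, computed in time $nN^{O(N)}$ from the marked topology and its leaf genomes, has $d(\hat G_v,G_v)\le\rho^{h_2}N$ at depth $h_2$.*

Let $T_h$ be the complete binary tree of height $h$ with all lengths $g$. Let $I_h$ be the mutual information between its root genome and its leaf genomes.

**Theorem 3.** *There is an absolute constant $C_1$ such that $I_h\le C_1\log N$ whenever $\tau^*<g<1/2$, $N\ge N_0(g)$ and $h\ge C_1\log N$.*

### 2.2 Slots, Checks and Distances

"With overwhelming probability" (w.o.p.) means with probability $1-e^{-\Omega(N)}$. By McDiarmid's inequality, a function of $O(N)$ independent variables with bounded differences is w.o.p. within $\eta N$ of its mean, for each fixed $\eta>0$.

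Put the root's adjacencies into $N$ numbered *slots*. At each inversion, let the two new adjacencies take the two vacated slots, by any fixed rule. The inversions on a path $e=vw$ form a multigraph $F_e$ of $k_e$ independent uniform pairs of slots. Each cycle of $G_v\cup G_w$ stays within one component of $F_e$. Write $\beta$ for the cyclomatic number of a graph: edges minus vertices plus components.

**Lemma 1.** *Fix $\eta>0$ and $g<1/2$. For a path $e=vw$ of length $D$, w.o.p.:*

*(a) $|G_v\cap G_w|/N$ is within $\eta$ of $e^{-2D}$;*

*(b) if $D\le g$, then $\beta(F_e)\le\eta N$ and $d(G_v,G_w)\ge k_e-2\eta N$.*

*Proof.* (a) Consider the last $\min(k_e,LN)$ inversions, for a large constant $L$. The fraction of slots they miss concentrates at $e^{-2\min(D,L)}$. Each creates an adjacency of $G_v$ with conditional probability at most $2/(N-1)$, so w.o.p. at most $\eta N/4$ are created. This gives the upper bound. For $D\le L$, the missed slots give the lower bound.

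(b) The expected number of cycles in $F_e$ is bounded, and $\beta$ concentrates. An inversion joining two components of the current multigraph raises the distance by one, and only $\beta(F_e)$ inversions do not join two components. ∎

**Definition 2.** Let $B$ be a set of internal vertices of a tree. A *variable* is a pair $(v,i)$, with $v\in B$ and $i$ a slot. A *check* is a component of $F_e$, for an edge $e$ touching $B$. The variable $(v,i)$ is joined to the check containing $i$ on each edge at $v$.

Let $\mathrm{nul}(B)$ be the dimension of the space of real functions on variables that sum to zero at every check. Let $\mathrm{def}(B)=\max_S(|S|-|\mathrm{ch}\,S|)$, where $\mathrm{ch}\,S$ is the set of checks joined to a set $S$ of variables.

Clearly $\mathrm{def}\le\mathrm{nul}$. Both are nondecreasing when $B$ grows or inversions are added. Both have bounded differences in the slot pairs.

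### 2.3 From ancestors to trees

The bounds on $\tau^*$ are proved in Lemma 3.

*Proof of Theorem 1(a).* Choose $g<g_1<\tau^*$, and $\xi$ much smaller than $f$ and $g_1-g$. Apply Theorem 2(b) with $\rho=\xi e^{-12}$, and put $h=h_2$.

The *anchors* of an admissible tree are its vertices of depth $h$ and its leaves of smaller depth. A single leaf is its own anchor. For anchors $x,y$ of any two such trees, set
$$\hat D(x,y)=-\tfrac12\log\bigl(|\hat G_x\cap\hat G_y|/N\bigr).$$
Using estimates changes the overlap by at most $4\rho^hN$. Apply Lemma 1(a) to all pairs of vertices. Then $\hat D$ and the true distance differ by at most $\xi$ whenever either is at most $h+3$.

To *join* two leaf-disjoint trees, subdivide their marked edges and connect the new vertices by a new marked edge. A single leaf is connected directly. Cut the result off at the anchors of the two old trees. Accept the join if this bounded tree has edge lengths in $[f,g]$, or in $[f,2g]$ for the marked edge, that reproduce all values of $\hat D$ within $\xi$. This test is a linear program.

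Two sibling clades of $T$ are accepted. Conversely, after acceptance, the four-point condition shows that the anchors span the proposed tree in $T$, with lengths correct to $O(\xi)$. The parts below distinct anchors lie in disjoint branches of $T$. So the join is admissible.

Start from single leaves and form accepted joins in order of size. Keep only one tree for each size and each marked edge in $T$. Marked edges can be compared using $\hat D$, since each endpoint is an anchor or a median of three anchors, and distinct vertices are at least $f$ apart. Polynomially many trees are kept. A clade of $T$ is the only tree with its size and marked edge, so every clade is kept. Output the tree with $n$ leaves. ∎

*Proof of Theorem 1(b).* This reduction follows [15]. Suppose $n=2^{h+j}$, where $h=\lceil C_1\log N\rceil$. Attach $2^j$ labelled copies of $T_h$ in random order to the leaves of $T_j$. The number $Q$ of equally likely topologies satisfies $\log Q\ge2^j(j\log2-2)$.

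For each copy, take the log-likelihood ratio of its leaves given its root, against their unconditional law. By symmetry, these ratios are independent and identically distributed given the roots. Their positive parts have mean at most $I_h+1$ and are at most $N\log(2N)$.

For small $c$, Chebyshev's inequality bounds their sum by $R=2^j(C_1\log N+2)$ with probability $1-o(1)$. Comparison with independent copies bounds the success probability by $e^R/Q+o(1)=o(1)$.

If $N<N_0$, use $h=0$ and the bound $N\log(2N)$ on each ratio. For other $n$, grow a fixed subtree below one leaf. ∎

## 3 Locating the threshold

Fix $g<1/2$. Let $B_h^+$ be the set of internal vertices of $T_h$, and let $B_h$ omit the root.

The union of the $F_e$ is a sparse random graph. Hence the graph of variables and checks converges locally to a multitype Galton–Watson tree. A check reached from a variable has $J$ slots, where $J$ is the total progeny of a Poisson$(2g)$ branching process. For $z\in[0,1]$, the number $c=\mathbf Ez^J$ is the unique solution in $[0,1]$ of the first equation below, and the second follows by differentiation:
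$$c=ze^{-2g(1-c)},\qquad \mathbf E[z^J/J]=c-gc^2.\tag{2}$$
The *density* of a class of nodes is its limiting expected count divided by $N$. Local limits obey the mass transport principle [2]: the densities of mass sent and mass received agree.

Give all variables at $v$ a weight $t_v>0$. On the limit tree, take the solution with largest $X$ of
$$X_{x\to\kappa}=\Bigl(t_x^{-1}+\sum_{\kappa'\ne\kappa}Y_{\kappa'\to x}\Bigr)^{-1},\qquad Y_{\kappa\to x}=\Bigl(\sum_{x'\ne x}X_{x'\to\kappa}\Bigr)^{-1}.$$
Here $x$ is a variable, $\kappa$ is a check, and $1/0=\infty$. This solution is the decreasing limit of iteration from $X=t$. Put $X_x=(t_x^{-1}+\sum_\kappa Y_{\kappa\to x})^{-1}$ and $S^*=\{x:X_x>0\}$.

**Lemma 2.** *For $B=B_h$ or $B_h^+$, both $\mathrm{nul}(B)/N$ and $\mathrm{def}(B)/N$ concentrate w.o.p. at a limit $\nu(B)$. For any weights,*
$$\nu(B)=\sum_{v\in B}\mathbf E X_{(v,1)}/t_v=\mathrm{dens}(S^*)-\mathrm{dens}(\mathrm{ch}\,S^*).$$
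*Every set $S$ defined by a measurable rule on the limit tree has $\mathrm{dens}(S)-\mathrm{dens}(\mathrm{ch}\,S)\le\nu(B)$.*

*Proof.* Put independent centered Gaussians of variance $t_x$ on the variables, and condition on all check sums. The nullity is the sum of the conditional variances divided by $t_x$. Ignoring distant checks increases a variance, and on a tree the variance is computed by the iteration above. So $\limsup\mathbf E\,\mathrm{nul}/N$ is at most the first expression.

A check lies in $\mathrm{ch}\,S^*$ exactly when it receives at least two positive messages. Their senders are then its neighbors in $S^*$. For $x\in S^*$,
$$1-\frac{X_x}{t_x}=\sum_\kappa X_xY_{\kappa\to x}=\sum_\kappa\frac{X_{x\to\kappa}}{\sum_{x'}X_{x'\to\kappa}}.$$
Send each term to its check. Each check of $\mathrm{ch}\,S^*$ receives mass one, so the two expressions are equal.

Finally, approximate a measurable rule by one of bounded radius and apply it to the finite graph. Variables have degree at most three, so $\mathrm{dens}(S)-\mathrm{dens}(\mathrm{ch}\,S)\le\liminf\mathbf E\,\mathrm{def}/N$. Taking $S=S^*$ closes the chain of inequalities. ∎

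**Lemma 3.** *We have $0.35\le\tau^*\le0.465$. If $g<\tau^*$, then $\nu(B_h)=0$ for all $h$. If $\tau^*<g<1/2$, then $\nu(B_h^+)-\nu(B_h)\to1$.*

*Proof. Step 1: nullity produces a profile.* Work with $B_h$. Call a message *known* if $X=0$ or $Y=\infty$. A variable sends a known message when some other incoming message is known. A check does so when all the others are known.

Number the levels of edges from the leaves. At level $k$, let $x_k$ and $z_k$ be the probabilities of known messages into a check from below and above. Let $u_k$ and $y_k$ be those of known messages out of it upward and downward. Here $x_1=z_h=1$. With $c_k=\mathbf E(x_kz_k)^J$, independence and (2) give
$$u_k=x_ke^{-2g(1-c_k)},\qquad c_k=u_kz_k=x_ky_k,$$
$$x_{k+1}=u_k(2-u_k),\qquad z_k=u_k+(1-u_k)y_{k+1}\qquad(k<h).$$
Eliminating $x,y,z$ gives (1), apart from its second equation at $k=h$.

A variable at height $k$ lies in $S^*$ with probability $(1-u_k)^2(1-y_{k+1})$. On a level-$k$ edge, the checks with at least two unknown incoming messages have density
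$$(1-g)-(c_k-gc_k^2)-(u_k-c_k)-(y_k-c_k).$$
Sum over the tree, using $(1-u_k)^2y_{k+1}=y_{k+1}-c_{k+1}$ and $y_1=c_1$. This gives
$$\nu(B_h)=\sum_{k\le h}2^{h-k}\phi_k-(1-u_h)^2.\tag{3}$$

Enlarging $B$ increases every $X$. So $u_k$ and $c_k$ decrease with $h$ to a profile, which we call *canonical*. Removing the lowest level of $B$ shows that this profile is nonincreasing in $k$. Its value is $\lim2^{-h}\nu(B_h)$. Since $\nu(B_{h+1})\ge2\nu(B_h)$, the value is positive as soon as some $\nu(B_h)$ is.

*Step 2: a profile produces nullity.* Given any profile, define $x_k,y_k,z_k\in[0,1]$ by the relations above. On the limit tree of $B_h$, run the recursion
$$1-p_{x\to\kappa}=\prod_{\kappa'\ne\kappa}(1-p_{\kappa'\to x}),\qquad p_{\kappa\to x}=\prod_{x'\ne x}p_{x'\to\kappa},$$
letting each root slot send $z_h$. Start at distance $r$ with the constants $x_k,y_k,z_k,u_k$. The recursion is affine in each input, so each message is a bounded martingale in $r$. The limits satisfy the recursion and have those constants as means.

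Let $\pi_x=\prod_\kappa(1-p_{\kappa\to x})$. Let $\pi_\kappa$ be the probability of at least two failures in independent trials with success probabilities $p_{x\to\kappa}$. Then $\pi_x\le\pi_\kappa$ for neighbors.

Apply Lemma 2 to $\{x:\pi_x>\theta\}$ and average over $\theta\in[0,1]$. We find that $\nu(B_h)$ is at least the right side of (3) for this profile. That is positive for large $h$ if the value is positive.

Since $\nu(B_h)$ is monotone in $g$, all $\nu(B_h)$ vanish for $g<\tau^*$, and the canonical profile has positive value for $g>\tau^*$.

*Step 3: bounds.* Take all variables of $B_h$ except those at height one whose slot is untouched on both leaf edges. This set shows $\lim2^{-h}\nu(B_h)\ge2g-1+e^{-4g}/2$, which is positive at $g=0.465$.

At $g=0.35$ we show that every profile is identically one. Otherwise, discard initial ones so that $u_1=1-t<1$. Then $c_1\le1-(t+t^2/2)/0.7$, and (1) gives
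$$c_2\le(1+t)(4-12t)/7\le\tfrac47(1-2t).$$
Thus $t\le1/3$ and $u_2\le\sqrt{4/7}$. From $c_3\ge u_3^2\ge e^{-1.4}u_2^2(2-u_2)^2$ we get $c_2\ge1.07\,u_2^2$. But $e^{1.4c}/c$ decreases on $(0,4/7]$, so
$$\frac{u_2^2}{c_2}\ge\frac74e^{-0.6}\,\frac{(1-t^2)^2e^{-1.6t}}{1-2t}\ge\frac74e^{-0.6}>0.96.$$
These two bounds contradict each other.

*Step 4: decay.* Let $g>\tau^*$, so that $2g>\log2$. The canonical profile decreases to a fixed point $(u,c)$ with $u<1$. Suppose $u>0$. Then $c=u^2(2-u)$, and $u$ is a zero of
$$F(u)=\log(2-u)-2g(1-2u^2+u^3).$$
We have $F(0)<0=F(1)$. The function $(2-u)F'(u)=2gu(4-3u)(2-u)-1$ is unimodal on $[0,1]$ and negative at both ends. Hence $F'(u)>0$ at our zero.

By (1), the map $(u_k,c_k)\mapsto(u_{k+1},c_{k+1})$ is smooth near $(u,c)$. Its Jacobian there has determinant $2$ and trace $3-uF'(u)/(1-u)<3$. It therefore has no eigenvalue in $(0,1]$.

The deviations of the profile from $(u,c)$ are nonnegative and nonincreasing. They are nonzero, because (1) can be solved backward to $u_0=1$. A subsequential limit of the normalized deviations has a bounded nonnegative orbit under the Jacobian. As the determinant is $2$, this limit is an eigenvector with eigenvalue in $(0,1]$. This contradiction shows $u=0$.

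Return to $B_h$. At a large fixed $k$, its probability $u_k$ is small for all large $h$. Also $u_{j+1}\le2u_je^{-2g(1-2u_j)}\le u_j$ once $u_j$ is small. So $u_h\to0$.

Finally, give the root of $B_h^+$ weight $t$, and all other vertices weight one. Adding the root increases the other $X$'s and decreases the $Y$'s. As $t\to0$, a root variable whose two incoming messages were finite has $X_x/t\to1$. Lemma 2 gives $\nu(B_h^+)\ge\nu(B_h)+(1-u_h)^2$, and the difference is at most one. ∎

Any bounded connected set of degree-three vertices embeds in some $B_h$. So if its incident lengths are at most $g<\tau^*$, its nullity is w.o.p. at most $\eta N$.

## 4 Learning Ancestral Adjacencies

In this section, "with high probability" means with probability $1-O(n)e^{-\Omega(N)}$.

### 4.1 Counting competing histories

For a labelling $H$ and an edge $e=vw$, put
$$\delta_v=d(G_v,H_v),\qquad d_e=d(G_v,G_w),\qquad d'_e=d(H_v,H_w).$$
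Let $C_e$ be the number of components of $G_v\cup G_w\cup H_w\cup H_v$. Call a component *large* if it has more than $2\log N$ extremities. Let $2m_e$ be the number of extremities in large components.

Let $U_v$ be the space of real functions on the slots at $v$ that sum to zero on every cycle of $G_v\cup H_v$. Its dimension is $\delta_v$. Let $Q_e$ sum a function over each cycle of $G_v\cup G_w$. Then $Q_eU_v+Q_eU_w$ is spanned by differences of cycles in the same component, so
$$R_e:=\dim(Q_eU_v+Q_eU_w)=N-d_e-C_e.$$
Checks are unions of cycles. Hence, summing over $B$ and its incident edges,
$$\sum\delta_v-\sum R_e\le\mathrm{nul}(B).\tag{4}$$

**Lemma 4.** *Let $B$ be a bounded set of degree-three vertices whose incident edges form a tree and have length at most $1/2$. Fix values of all $\delta_v,d_e,d'_e,R_e,m_e$. The expected number of labellings that equal $G$ outside $B$ and realize these values is at most $N^{\min(\Xi_1,\Xi_2)+o(N)}$, where*
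$$\Xi_1=\sum\delta_v-\sum R_e+\sum(d'_e-d_e),\qquad \Xi_2=\sum R_e+3\sum m_e-2\sum\delta_v.$$

*Proof.* We omit factors $N^{o(N)}$. A pair of matchings with $q$ cycles is fixed by at most $2^Nq!$ permutations of the extremities. So a pair at distance $\delta$ has an orbit of size at least $N^{N+\delta}$.

The inversion walk on $e$ is dominated by $2^{k_e}$ times the walk that chooses between the two re-pairings by a fair coin. The latter commutes with all permutations of the extremities. Therefore
$$\Pr[G_w=M'\mid G_v=M]\le N^{-d(M,M')+o(N)}.\tag{5}$$

We bound the number of quadruples $(G_v,G_w,H_w,H_v)$ in two ways.

First, call the cycles of cyclically consecutive matchings *faces*. There are $4N-s$ faces, where $s=\delta_v+d_e+\delta_w+d'_e$. Each of the $4N$ pairs joins two faces, and the resulting dual graph has $C_e$ components. Delete a spanning forest of the dual graph. The remaining $s+C_e$ pairs can be chosen in $N^{s+C_e}$ ways, since there are at most $4^N(2N)^j$ matchings with $j$ pairs.

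While deleted pairs remain, some face lacks exactly one. That pair joins the ends of a maximal alternating path of known pairs. Only $O(N)$ maximal paths ever arise, and one bit for each says whether to close it. So there are at most $N^{s+C_e}$ quadruples.

Second, choose the matchings on the large components in $N^{4m_e}$ ways. Partition the other extremities into at least $C_e-m_e$ blocks, by letting each nonminimal point name the minimum of its block. The matchings inside the blocks have at most $(2\log N)^{4N}$ choices. This gives at most $N^{2N-C_e+3m_e}$ quadruples.

Dividing either count by $N^{N+\delta_v}$ bounds the extensions of a given $(G_v,H_v)$. Root the tree outside $B$ and multiply over the edges, using (5). Each vertex of $B$ is the lower end of one edge and the upper end of two. The two counts give $\Xi_1$ and $\Xi_2$. ∎

### 4.2 Large errors

Fix $\alpha>0$ with $g_1+\alpha<\tau^*$.

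**Lemma 5.** *For each $\eta>0$ the following holds with high probability. In any admissible tree, let $H$ equal $G$ outside a set $B$ of internal vertices of positive depth. Then, summing over $B$ and its incident edges,*
$$\max\Bigl(\sum\delta_v-3\sum m_e,\ \frac\alpha N\sum m_e^2\Bigr)\le\mathrm{sc}(H)-\mathrm{sc}(G)+\eta N|B|.$$

*Proof.* First fix a bounded connected $B$ with its incident edges. The parameters take polynomially many values. So by Lemma 4, w.o.p. every $H$ has $\Xi_1,\Xi_2\ge-\eta N/2$. Adding these inequalities gives the first bound.

For the second, it suffices to show that w.o.p. every $H$ satisfies
$$\sum R_e\ge\sum\delta_v+\frac\alpha N\sum m_e^2-\eta N/2.\tag{6}$$
Suppose some $H$ violates (6), and fix it. Let $P_e$ be the $m_e$ slots at one end of $e$ that lie in large components. Let $V_e$ be spanned by the check sums of $U_v$ and $U_w$, together with the checks meeting $P_e$. Then $\dim V_e\le R_e+N/\log N$.

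Add $\lfloor\alpha N\rfloor$ fresh pairs to each $F_e$. With probability at least $1/2$, for every $e$, at least $\alpha m_e^2/N-o(N)$ of them fall inside $P_e$. Each of these either raises $\beta(F_e)$ or merges two checks meeting $P_e$. A merger lowers the dimension of the image of $V_e$.

As in (4), the enlarged system then has $\mathrm{nul}(B)+\sum\beta(F_e)\ge\eta N/2-o(N)$. By Lemmas 1 and 3 this has probability $e^{-\Omega(N)}$, which proves (6).

There are $O(n)$ choices for a connected $B$ of size at most $K$ with its edges, so we take a union bound. For general $B$, delete at most $|B|/K$ vertices to leave components of size at most $K$. Resetting $H=G$ at the deleted vertices changes both sides by $O(N|B|/K)$. Sum over the components, taking $K$ large and starting from a smaller $\eta$. ∎

### 4.3 Small errors

We identify a set $W$ of variables with the graph that it forms with its checks.

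**Lemma 6.** *For each $\gamma>0$ there is $\epsilon(\gamma)>0$ such that, for each $\eta>0$, the following holds with high probability. In any admissible tree, let $W$ be a set of variables at positive depth, with at most $2\epsilon(\gamma)N$ at each vertex. If each component of $W$ has a variable at some vertex of a set $A$, then*
$$\beta(W)\le\gamma|W|+\eta N|A|.$$

*Proof.* By additivity, assume that $A$ is one fixed vertex. A *strand* is a maximal subset of $W$ with one slot and a connected set of vertices. A strand forms a tree with its checks, so replacing it by a single node preserves $\beta$.

Describe a component with $s$ variables and cyclomatic number $b\ge1$ by exploring it from a strand at $A$. The first slot has $N$ choices. Record the shape of each new strand, including its incident edges as paths of $T$.

A check meeting $j$ strands contains a tree of $F_e$ connecting their slots. Root this tree at the slot from which the check was reached, and suppress the other slots of degree two that carry no strand. Record the resulting plane tree, which has fewer than $2j$ nodes. Mark each nonroot node as a new strand, an old strand, or neither. In total, exactly $b$ marks are "old". These records have at most $C^s$ possibilities, with $C=C(f,g_1)$.

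It remains to choose the slots along the recorded paths. Prescribed distinct pairs occur with probability at most $2g_1/(N-1)$ each, multiplicatively. So a path with a free endpoint has total weight at most $\sum_l(2g_1)^l=O(1)$.

A path to an old strand has weight $O(1/N)$ times the number of choices of that strand. That number is at most $\min(s,4\epsilon N)$. After enlarging $C$, these components have total weight at most $C^s(4\epsilon)^{b-1}$.

Different components use different pairs. Sum over unordered families of components with $b>\gamma s$, with an extra factor $e^b$ for each. The total is at most
$$\exp\Bigl(\sum_{b\ge1}(b/\gamma)\,C^{b/\gamma}e^b(4\epsilon)^{b-1}\Bigr),$$
which is finite for small $\epsilon$. So a family with $\sum b>\eta N$ occurs with probability $O(e^{-\eta N})$. ∎

Given $H$ and a set $Z$ of internal vertices, an *error* is a variable at a vertex $v\in Z$ whose adjacency is missing from $H_v$. There are at most $2\delta_v$ errors at $v$. Write $\mathrm{sc}_E$ for the score on a set $E$ of edges.

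**Lemma 7.** *Let $W$ be a union of components of the set of errors, with part $W_v$ at $v$. There are a labelling $H^W$, equal to $H$ outside $Z$, and numbers $M_v\ge|W_v|/2$ with the following properties. If $W$ contains all errors at $v$, then $H^W_v=G_v$ and $M_v=\delta_v$. For any set $E$ of edges touching $Z$,*
$$\mathrm{sc}_E(H)-\mathrm{sc}_E(H^W)\ge\sum_v(\deg_Ev-2)M_v-2\beta(W_E)-2\partial_E.$$
*Here $v$ ranges over the endpoints of $E$ in $Z$, and $W_E$ is the part of $W$ at those vertices. The term $\partial_E$ sums $\delta_w$ over edges $vw\in E$ with $w\notin Z$.*

*Proof.* While an adjacency $\{a,b\}$ of $W_v$ is missing, replace $\{a,a'\},\{b,b'\}$ in $H_v$ by $\{a,b\},\{a',b'\}$. This removes one slot from its cycle in $G_v\cup H_v$ and restores at most two adjacencies. Let $\pi$ restrict functions to $W$. In the end $U_v$ has become $U_v\cap\ker\pi$, so the number of moves at $v$ is $M_v=\dim\pi U_v$.

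A move raises an incident $C_e$ by at most one. If it does, the two new pairs lie on different cycles of $H_v\cup H_w$, so $d'_e$ falls by one. Thus each move raises $d'_e-2R_e$ by at most one.

Let $V_e$ be spanned by the check sums of $\pi U_v$ and $\pi U_w$. Errors outside $W$ share no check with $W$. So $R_e$ falls by at least $\dim V_e$ if both endpoints are in $Z$, and by at least $\dim V_e-\delta_w$ if $w\notin Z$.

Consider families $y_{v,e}\in\pi U_v$, for $e\in E$ incident to $v$, with $\sum_ey_{v,e}=0$. They form a space of dimension $\sum(\deg_Ev-1)M_v$. Taking check sums maps it into $\bigoplus V_e$.

An element of the kernel is an edge weighting of the bipartite graph $W_E$ with zero sum at every node. The kernel therefore has dimension at most $\beta(W_E)$. Hence
$$\sum_{e\in E}\dim V_e\ge\sum(\deg_Ev-1)M_v-\beta(W_E).$$
Combining this with the bounds on $d'_e-2R_e$ and $R_e$ proves the lemma. ∎

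### 4.4 Proof of Theorem 2

We work on the events of Lemmas 5 and 6, choosing $\eta$ after all other constants. Let $H$ be most parsimonious. Sankoff's dynamic program [17] finds such a labelling in time $nN^{O(N)}$.

Put $\epsilon_0=\epsilon(1/8)$. Let $\mathcal B$ consist of the internal vertices with depth zero or $\delta_v>\epsilon_0N$. For $A\subseteq Z$ with $Z\cap\mathcal B=\emptyset$, apply Lemma 7 to the error components meeting $A$ and to all edges $E$ touching $Z$. Optimality and Lemma 6 give
$$\sum_{v\in A}\delta_v\le4\partial_E+4\eta N|A|.\tag{7}$$
Taking $Z$ as large as possible, we get for every set $A$ that
$$\sum_{v\in A}\delta_v\le13N|\mathcal B|+4\eta N|A|.\tag{8}$$

Let $A^r$ be the set of internal vertices within $r$ edges of $A$.

*Claim.* For $\epsilon,K>0$ there is $r$ with the following property. If $A$ is a set of internal vertices of depth greater than $r$ and $\sum_{A^r}\delta_v\le KN|A|$, then $\sum_A\delta_v\le\epsilon N|A|$.

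To prove it, let $H^{(j)}$ equal $H$ on $A^j$ and $G$ elsewhere. The opposite hybrid has score at least $\mathrm{sc}(H)$. The triangle inequality on the boundary edges gives
$$\mathrm{sc}(H^{(j)})-\mathrm{sc}(G)\le6\sum_{A^{j+1}\setminus A^j}\delta_v.$$
Put $r=r_1+r_2$. The right side is at most $6KN|A|/r_1$ at some index $i<r_1$. It is at most $6KN|A|/r_2$ at some $j\in[r_1,r)$.

Apply the first bound of Lemma 5 to $H^{(i)}$ and the second to $H^{(j)}$. Each $m_e$ is at least as large for $H^{(j)}$ as for $H^{(i)}$. By Cauchy–Schwarz,
$$\frac1{N|A|}\sum_A\delta_v=O\Bigl(\frac K{r_1}+\eta2^r+\sqrt{\frac{2^{r_1}}\alpha\Bigl(\frac K{r_2}+\eta2^r\Bigr)}\Bigr).$$
Choosing $r_1$, then $r_2$, then $\eta$ proves the claim.

*Part (a).* Take $r$ from the claim for $\epsilon_0$ and $K=27$. Suppose more than half of $\mathcal B$ has depth greater than $r$, and let $A$ be that part. Then (8) and the claim contradict $\delta_v>\epsilon_0N$ on $A$. So $|\mathcal B|\le b:=2^{r+3}$. Now apply (8) and the claim to single vertices, with $K=13b+1$.

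*Part (b).* We refine $H$ by giving deeper edges more weight. Put $\omega=2/\rho$, $\gamma=1/(8+8\omega)$ and $\epsilon_1=\min(\epsilon_0,\epsilon(\gamma))$. By (a), choose $h\ge1$ so that $\delta_v\le\epsilon_1N/2$ from depth $h$ on. Let $j$ and $h'\ge h+j$ be constants.

By (8), some layer between depths $h$ and $h'$ has total error $O(N/(h'-h))$. Apply (7) to the vertices below that layer. The total error $\partial$ at depth $h'+1$ is then also $O(N/(h'-h))$.

Let $Z$ be the set of internal vertices with depth in $[h,h']$. Let $E_l$ consist of the edges touching $Z$ whose lower end has depth at least $h+l$. Define $\hat G$ to minimize
$$\sum_{l=0}^j\omega^l\,\mathrm{sc}_{E_l}$$
among labellings that equal $H$ outside $Z$ and are within $\epsilon_1N/2$ of $H$ at each vertex. Replacing $\hat G$ by $G$ on $Z$ is feasible.

Let $s_l$ sum $d(\hat G_v,G_v)$ over $v\in Z$ of depth at least $h+l$, and put $s_{-1}=s_0$. Apply Lemma 7 to all errors of $\hat G$ and to each $E_l$. With Lemma 6, this gives
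$$0\ge\sum_{l=0}^j\omega^l\bigl(s_l-4\gamma s_{l-1}-2\eta N|Z|-2\partial\bigr)-2^{h+2}N.$$
The last term bounds the upper boundary, which occurs only in $E_0$. It follows that
$$s_j\le2^{h+3}\omega^{-j}N+8\partial+8\eta N|Z|.$$
Choose $j$, then $h'$, then $\eta$ to make this at most $\rho^{h+j}N$. Take $h_2=h+j$. ∎

## 5 Losing Ancestral Adjacencies

Throughout this section, $\tau^*<g<1/2$. Let $X$ be the root genome of $T_h$ and $Y$ its leaf data. Let $f_Y$ be the density of $X$ given $Y$, relative to the uniform law.

**Lemma 8.** *For each $\epsilon>0$ there is $h_0$ such that, uniformly in $h\ge h_0$ and events $\mathcal E$,*
$$P_{XY}(\mathcal E)\le e^{-\Omega(N)}+N^{\epsilon N}(P_X\otimes P_Y)(\mathcal E).$$

*Proof.* The inequality survives random processing of $Y$, so one value of $h$ suffices. Write $\nu=\nu(B_h)$ and $\nu^+=\nu(B_h^+)$. By Lemma 3, choose $h$ with $1+\nu-\nu^+<\epsilon/2$. Put $\eta=\epsilon/10$ and $\Sigma=N+\sum k_e$.

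W.o.p. the history satisfies
$$\mathrm{nul}(B_h)\le(\nu+\eta)N,\qquad\mathrm{def}(B_h^+)\ge(\nu^+-\eta)N,\qquad\sum(k_e-d_e)\le\eta N.$$
Call an assignment $(G_v)$ *good* if it arises from such a history.

We first count the leaf data of good assignments. Let $S$ attain $\mathrm{def}(B_h^+)$, and list the adjacencies outside $S$ at every vertex. Each check outside $\mathrm{ch}\,S$ contains a fully listed cycle. Omit one lower adjacency of that cycle.

Given the sets of omitted extremities, which cost $O(N)$ bits, we recover the omissions from the root downward by following alternating paths. Each edge has at least $N-k_e$ checks, so at most $\Sigma-\mathrm{def}(B_h^+)$ adjacencies remain listed. There are thus at most $N^{\Sigma-(\nu^+-\eta)N+o(N)}$ good values of $Y$.

By (5), each good assignment has probability at most $N^{-\Sigma+\eta N+o(N)}$. By (4), two good assignments with the same root and leaves have $\Xi_1\le(\nu+2\eta)N$. Lemma 4 gives
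$$\sum_{x,y}\Pr[X=x,\,Y=y,\,\text{good}]^2\le N^{-\Sigma+(\nu+3\eta)N+o(N)}.$$

For each $y$, at most $N^{N-\epsilon N+o(N)}$ genomes $x$ have $f_y(x)>N^{\epsilon N}$. By Cauchy–Schwarz,
$$\Pr[f_Y(X)>N^{\epsilon N},\,\text{good}]^2\le N^{(1+\nu-\nu^++4\eta-\epsilon)N+o(N)}.$$
The exponent is negative, which proves the lemma. ∎

For a law $\mu$ on genomes, let $\mathrm{KL}(\mu)$ be its relative entropy from the uniform law. Let
$$\mathcal D(\mu)=\mathbf E\log\frac{\mu(X)}{\mu(X^*)},$$
where $X\sim\mu$ and $X^*$ results from one random inversion. The next lemma says that small amounts of information decay at least as fast as adjacencies break. Its proof is in the appendix.

**Lemma 9.** *For each $\eta>0$ there are $\epsilon,C>0$ such that the following holds for large $N$. If $\mu$ has positive density at most $e^K$, with $K\le\epsilon N\log N$, then*
$$N\mathcal D(\mu)\ge2\,\mathrm{KL}(\mu)-\eta K-C\log N.$$

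*Proof of Theorem 3.* Take $\eta=0.001$ in Lemma 9. Let $\mu$ have density at most $e^K$, with $K\le\epsilon N\log N$. Run inversions in continuous time at rate $N$. The density bound persists, and $\frac d{dt}\mathrm{KL}(\mu_t)=-N\mathcal D(\mu_t)$. Since $e^{-0.7}<0.4966$,
$$\mathrm{KL}(\mu_{0.35})\le0.497K+O(\log N).$$

Revealing the Poisson number of steps adds at most its entropy, which is $O(\log N)$. Relative entropy decreases with each step, and $g>0.35$. So after exactly $\lfloor gN\rfloor$ inversions, the relative entropy is at most $0.499K+O(\log N)$.

Now use Lemma 8 with $\epsilon/2$, and let $h\ge h_0$. Reveal also $Z=\max(0,\lceil\log f_Y(X)\rceil)$, which takes $O(N\log N)$ values. Given $(Y,Z)$, the density of $X$ is at most $e^K$, where $K=Z-\log\Pr[Z\mid Y]$. We have $\mathbf EK\le I_h+O(\log N)$. By Lemma 8, w.o.p. $K\le\epsilon N\log N$.

By reversibility, the parent of $X$ is obtained from $X$ by $\lfloor gN\rfloor$ inversions. So $Y$ has information at most $0.499I_h+O(\log N)$ about the parent. The two subtrees of the parent are conditionally independent, and hence
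$$I_{h+1}\le0.998\,I_h+O(\log N).$$
The constant is absolute for $N\ge N_0(g)$. Iterating from $I_{h_0}\le N\log(2N)$ proves the theorem. ∎

## 6 Discussion

The transition is abrupt in two senses. Below $\tau^*$, ancestors away from the root are recovered almost completely. Above it, distant descendants retain only $O(\log N)$ of the roughly $N\log N$ units of information in an ancestor. Also, the exponent in Theorem 1(b) does not shrink as $g$ decreases to $\tau^*$, so the number of genes needed jumps from logarithmic to a fixed power of $n$.

We do not know whether a polynomial-time algorithm reaches $\tau^*$, or whether the most parsimonious topology is itself correct up to $\tau^*$. The critical case and the best exponent above the threshold also remain open.

## Appendix: Proof of Lemma 9

The quantity $\mathcal D(\mu)$ is the relative entropy of the law of $(X,X^*)$ from that of $(X^*,X)$. We use data processing, the bound $\sum(\sqrt P-\sqrt{P'})^2\le\mathrm{KL}(P\|P')$, and the variational inequality
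$$\mathrm{KL}(P\|P')\ge\mathbf E_P\log W-\log\mathbf E_{P'}W\ge\mathbf E_P\log W+1-\mathbf E_{P'}W.\tag{9}$$

Reading a genome in a random direction gives each gene $p$ a sign $s_p$. It gives each extremity $a$ a sign $s(a)$, positive if $a$ comes first in its gene. An inversion joins extremities of equal sign. We must therefore show that knowledge of the signs cannot slow the decay of entropy.

**Lemma 10.** *Let $\mu$ be a positive law on genomes with $m\ge2$ genes.*

*(a) The average of $(\mathbf E\,s(a)s(c))^2$ over all $a,c$ is at most $4\mathcal D(\mu)+1/m$.*

*(b) For each $\gamma>0$ there is $C$ such that, for large $m$ and all $|\sigma_p|\le1$,*
$$\mathbf E\Bigl(\frac1m\sum_p\sigma_ps_p\Bigr)^2\le\gamma\Bigl(\mathcal D(\mu)+\frac{\mathrm{KL}(\mu)}m\Bigr)+\frac Cm.$$

*Proof.* (a) For $1\le j<m$, invert the $j$ genes starting at extremity $a$. Then invert the $j-1$ of them that do not contain $a$. This bijection $X\mapsto X'$ flips only the gene of $a$. For $c$ in another gene, Cauchy–Schwarz gives
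$$(\mathbf E\,s(a)s(c))^2\le\sum_X\bigl(\sqrt{\mu(X)}-\sqrt{\mu(X')}\bigr)^2.$$
Both steps are bijections. Averaged over $a$ and $j$, each uses any inversion with at most its uniform probability. So the right side averages to at most $4\mathcal D(\mu)$.

(b) Let $O=\frac1m\sum\sigma_ps_p$ and $l\le m/8$. Let $L,R$ be the means of $\sigma_ps_p$ over the $l$ genes before and after the first cut. Define $L',R'$ likewise at the second cut. Put $r=(L-R)^2+(L'-R')^2\le8$. Let $r^*$ be the same statistic at the new adjacencies of $X^*$.

Exchanging $X$ and $X^*$ exchanges $r$ and $r^*$. So (9) gives $\mathcal D\ge\theta\,\mathbf Er^*-e^{8\theta}\,\mathbf Er$ for every $\theta>0$.

With probability at least $1/2$, both arcs between the cuts have at least $l$ genes. In that case $r^*=(L+L')^2+(R+R')^2$, and each cut is still uniform. Jensen's inequality gives $\mathbf Er^*\ge4\,\mathbf EO^2$.

Let $v_l=\mathbf EL^2$, so that $\mathbf Er=8(v_l-v_{2l})$. Put $l_0=\lfloor m2^{-J-3}\rfloor$. Among the scales $2^jl_0$ with $0\le j<J$, one has $\mathbf Er\le8v_{l_0}/J$.

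Under the uniform law, the signs are independent given the order. For $w=\lfloor m/l_0\rfloor$ consecutive windows placed at a random rotation, this gives $\mathbf E\exp(\frac{l_0}4\sum L_i^2)\le2^{w/2}$. By (9), $v_{l_0}\le8\,\mathrm{KL}(\mu)/m+4/l_0$. Choose $\theta$ large, and then $J$ large. ∎

*Proof of Lemma 9.* Since $\mathrm{KL}(\mu)\le K$, it suffices to prove $N\mathcal D\ge2\,\mathrm{KL}-o(K)$ along sequences with $\log N\ll K\ll N\log N$. Put $\kappa=K/N$. We may assume $\mathcal D\le2\kappa$.

*Step 1: revealing adjacencies.* List the adjacencies of $X$ in random order, each with a random direction. Let $A$ be the first $k$. They join the genes into $m=N-k$ blocks. The conditional law $\mu_A$ is a law on genomes with these blocks as genes, and $\mathbf E\,\mathcal D(\mu_A)=\mathcal D$ for $m\ge2$.

For free extremities $a,b$, put $\psi(a,b)=2m\,\mu_A(\{a,b\}\in X)$. This function is symmetric, and its rows average to one. Let $\ell(z)=z\log z-z+1$. Let $\mathsf h$ be the average of $\ell(\psi(a,b))$ over all $a,b$, and let $h_k=\mathbf E\,\mathsf h$.

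The next adjacency has conditional entropy $2\log(2m)-h_k$. The chain rule gives $\mathrm{KL}(\mu)\le\sum_{k\le N-2}h_k$.

A random directed adjacency $(a,c)$ created by an inversion has density
$$\chi(a,c)=\tfrac m{m-1}\bigl(1+\mathbf E[s(a)s(c)\mid A]\bigr)\mathbf 1_{a\ne c}\le4.$$
By data processing, $\chi\,\ell(\psi/\chi)$ has average at most $\mathcal D(\mu_A)$. Also $\ell(\psi)\le C(\chi\,\ell(\psi/\chi)+(\chi-1)^2)$ when $\chi\le4$. Lemma 10(a) now gives
$$h_k\le C(\kappa+1/m).\tag{10}$$

Fix a small $\zeta>0$. The indices outside $[\zeta N,(1-\zeta)N]$ contribute $O(\zeta K+\log N)$ to $\sum h_k$. From now on we consider only indices inside this range, and constants may depend on $\zeta$. It remains to prove $2\sum h_k\le N\mathcal D+o(K)$.

*Step 2: the next two adjacencies.* Let $\mathsf P$ be the conditional law of the next two adjacencies $(a,b),(d,c)$. Let $\mathsf Q$ be the product of its two marginals, and put $\iota=\mathrm{KL}(\mathsf P\|\mathsf Q)$. Then $\mathbf E\,\iota=h_{k+1}-h_k+2\log\frac m{m-1}$. By telescoping and (10),
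$$\sum_k\mathbf E\,\iota=O(\kappa+1).\tag{11}$$

Let $A'$ be the first $k+2$ adjacencies. Put $\Gamma=\mathbf E[s(a)s(c)\mid A']$, extended by zero off the support of $\mathsf P$. We claim that, uniformly in $k$,
$$\mathbf E\,\Gamma^2=o(\kappa).\tag{12}$$
Let $s,s'$ be the block signs of two independent samples from $\mu_{A'}$. Let $w_p$ count the revealed adjacencies in block $p$. Exchangeability gives
$$\mathbf E\,\Gamma^2\le\mathbf E\Bigl(\frac1{k+2}\sum_pw_ps_ps'_p\Bigr)^2.$$
For fixed $B$, the blocks with $w_p\le B$ contribute $o(\kappa)$ by Lemma 10(b).

By (9), the other blocks contribute $O(N^{-2})\,\mathbf E[V_B(\mathrm{KL}(\mu_{A'})+1)]$, where $V_B=\sum_{w_p>B}w_p^2$. The $w_p$ are run lengths in a uniform subset of a cycle, of density at most $1-\zeta/2$. Their geometric tails give $\mathbf EV_B^2\le\gamma_BN^2$, with $\gamma_B\to0$ as $B\to\infty$.

If $q$ is the likelihood ratio of $A'$ relative to the uniform model, then $\mathrm{KL}(\mu_{A'})\le K-\log q$ and $\Pr[q<e^{-t}]\le e^{-t}$. So $\mathbf E\,\mathrm{KL}(\mu_{A'})^2=O(K^2)$. Cauchy–Schwarz proves (12).

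*Step 3: a test function.* Conditioned on $s(a)=s(c)$, the two adjacencies have law $(1+\Gamma)\mathsf P$. The inversion turns them into $(a,c),(d,b)$. Write
$$x=\psi(a,b),\quad y=\psi(d,c),\quad x'=\psi(a,c),\quad y'=\psi(d,b).$$
Put $M=\min(N,K)^{1/5}$, so that $\log M\gg\kappa+1$. With $\tilde z=\max(z,1/e)$, define
$$W=\begin{cases}xy/(\tilde x'\tilde y')&\text{if }x,y\le M,\\ \max(x,y)&\text{otherwise.}\end{cases}$$
Let $V$ be $W$ with primed and unprimed values exchanged. Since $-\log\tilde z\ge1-z$,
$$\log W\ge\log(xy)+(1-x')+(1-y')-\Lambda,$$
where $\Lambda=\mathbf 1_{x>M}(\log^+y+2)+\mathbf 1_{y>M}(\log^+x+2)$.

Reversing $(d,c)$ negates $\Gamma$ and fixes $x,y$. Hence $\mathbf E_{\mathsf P}(1+\Gamma)\log(xy)=2\mathsf h$, and (9) yields
$$\mathcal D(\mu_A)\ge2\mathsf h-\mathbf E_{\mathsf P}(1+\Gamma)\bigl[\Lambda+(x'-1)+(y'-1)+(V-1)\bigr].\tag{13}$$
We show that each subtracted term is at most $o(K)$ after averaging over $A$ and summing over $k$.

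*Step 4: the term $\Lambda$.* The rows of $\max(1,\psi)$ sum to at most $4m$. So, under the uniform law, its product over the unrevealed adjacencies has mean at most
$$\frac{(4m)^m}{2^{m-1}(m-1)!}=e^{O(N)}.$$
Under $\mu$, therefore, $\sum\log^+\psi\le K+O(N)$ except with probability $e^{-N}$. Since $\mathsf P(x>M)=O(\mathsf h/\log M)$,
$$\mathbf E\Lambda=O\bigl((\kappa+1)\kappa/\log M+e^{-N}\log N\bigr)=o(\kappa).$$

*Step 5: the terms $x'$ and $y'$.* Call $Z\ge0$ *tame* under a law if
$$\mathbf E\min((Z-1)^2,1)=O(\mathsf h)\quad\text{and}\quad\mathbf E[Z;Z>B]=O(\mathsf h/\log B)\text{ for large }B.$$
For such $Z$,
$$\mathbf E|\Gamma||Z-1|=O\Bigl(B\sqrt{\mathsf h\,\mathbf E\Gamma^2}+\mathsf h/\log B\Bigr).\tag{14}$$
Under $\mathsf P$, this sums to $o(K)$ by (10) and (12), letting $B$ grow slowly. The same holds under $\mathsf Q$ by (11), because $\mathbf E_{\mathsf Q}\Gamma^2\le2\mathbf E_{\mathsf P}\Gamma^2+2\iota$.

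Under $\mathsf P$, the pair $(a,c)$ has density at most $m/(m-1)$. So $x'$ is tame and $\mathbf E_{\mathsf P}(x'-1)\le1/(m-1)$. The same holds for $y'$. This bounds both terms.

*Step 6: the term $V$.* Let $V_0=V\mathbf 1_{x',y'\le M}$. Tameness of $x'$ and $y'$ gives $\mathbf E_{\mathsf P}(V-V_0)=O(\mathsf h/\log M)$.

The density of $\mathsf Q$ is $xy$, and $xyV_0\le x'y'$. Under the uniform law on quadruples, $x'$ and $y'$ are independent with mean one. Hence $\mathbf E_{\mathsf Q}V_0\le1$.

Moreover, $V_0$ is tame under $\mathsf Q$. The tail condition holds because $V_0>B$ forces $\max(x',y')>\sqrt B/e$. The other condition follows from
$$\min((V_0-1)^2,1)\le C\sum_{z\in\{x,y,x',y'\}}\min((z-1)^2,1)$$
and $(1+z)\min((z-1)^2,1)\le C\ell(z)$.

Put $F=(1+\Gamma)(V_0-1)$. By (14), $\mathbf E_{\mathsf Q}F$ sums to at most $o(K)$. Finally, $|F|=O(M^2)$ and $\mathbf E_{\mathsf Q}F^2=O(M^4\mathsf h)$. Expanding $\mathsf P-\mathsf Q$ in $\sqrt{\mathsf P}-\sqrt{\mathsf Q}$ gives
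$$|\mathbf E_{\mathsf P}F-\mathbf E_{\mathsf Q}F|=O\bigl(M^2(\iota+\sqrt{\iota\,\mathsf h})\bigr).$$
By (10) and (11), this sums to $O(M^2K/\sqrt{\min(N,K)})=o(K)$.

Summing (13) gives $2\sum h_k\le N\mathcal D+o(K)$. Letting $\zeta\to0$ completes the proof. ∎
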